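# On lattice walks in convex bodies of high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest-neighbor walk confined to the set $S$ of integer points of a convex body $M\subset\mathbb R^N$. Suppose that $M$ contains a ball of radius $KN$. Then, on bounded initial data and at all times $t\ge K$, the heat flow of the walk agrees with the Neumann heat flow of $M$, up to a mean square error that tends to $0$ as $K\to\infty$, uniformly in $N$ and $M$. The order $N$ cannot be lowered. For large $K$, the walk therefore comes close to uniform from most starting points in time $O((\operatorname{diam}M)^2\ln|S|)$. If $M$ is a union of balls of radius $KN$, then the small eigenvalues of the walk are asymptotic to the Neumann eigenvalues of $M$. The results hold for every lattice graph, in the metric defined by its generators, with $M$ replaced by its product with a flat torus.

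## 1. Introduction

The most direct way to choose a random lattice point in a convex body $M$ is to take small lattice steps and never leave $M$. Chung, Graham and Yau [CGY96] proposed to analyze such walks by comparing their heat kernels with the continuous heat kernel of $M$. Their eigenvalue estimate loses a factor $N^2$ in dimension $N$, and they apply it to bodies containing a ball of radius of order $N^{3/2}$. Behind their work lies a basic question. How large must a convex body be, in terms of its dimension, for the lattice walk to behave like the diffusion?

In a fixed dimension much is known. Diaconis and Saloff-Coste [DS96] and Virág [V98] proved diameter-squared mixing bounds, and Burdzy and Chen [BC08] proved convergence to reflected Brownian motion as the mesh tends to zero. In growing dimension, the grid walks of [DFK91] and [FKP94] use a mesh so fine that the body, or a density replacing it, changes little across a cell. Kannan and Vempala [KV97] sample the lattice points of a polytope with $m$ facets and inradius of order $N\sqrt{\log m}$, but they do so by rounding a continuous sample. The recent bounds of Kook and Vempala [KV26] for coordinate walks concern a continuous state space.

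In this paper we answer the question for the walk itself, with a hard boundary and with the exact limiting constant. For the graph $\mathbb Z^N$, the results are as follows.

* If $M$ contains a ball of radius much larger than $N$, the two heat flows are close in mean square on bounded data, at all times beyond a constant (Theorem 1). Nothing else is assumed about the shape of $M$.
* For such bodies, up to a small additive error, the walk relaxes from warm starts at the Neumann rate of $M$, and it mixes from most individual starting points (Theorem 2).
* If $M$ is a union of balls of radius much larger than $N$, each small eigenvalue of the walk is asymptotic to the corresponding Neumann eigenvalue (Theorem 3).
* With inradius $o(N)$, the walk can be slower than the diffusion by an unbounded factor (Theorem 4).

The main difficulty is that a cell of the lattice has diameter $\sqrt N$. Under our hypothesis, a cell near a typical point of $M$ may still have vertices outside $M$, and the graph on the lattice points of $M$ may be disconnected. An additive error caused by these missing vertices would be multiplied by the relaxation time, which can be arbitrarily large. We avoid this by interpolating a lattice function with a *trimmed* mean of its nearby values. The gradient of this nonlinear interpolant is controlled by the edges inside $M$, with no additive error.

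Several other ingredients are borrowed. Comparing spectra through maps in both directions follows [BIK14], and comparing resolvents through their variational problems follows Mosco [Mo94]. The use of Lipschitz functions to pass between nearby convex bodies is modeled on E. Milman's stability theorem [Mi09]. The variance bound for convex functions is standard (see [BLM13]).

## 2. Background

Let $\Lambda$ be a lattice of rank $N$ in $\mathbb R^N$, generated by nonzero vectors $g_1,\dots,g_k$, no two equal or opposite. The lattice graph joins $x$ to each $x\pm g_i$. We measure lengths in the Euclidean structure whose unit ball is $\{\sum t_ig_i:\sum t_i^2\le1\}$. Thus
$$\sum_i g_ig_i^{tr}=I,\qquad \sum_i|g_i|^2=N,\qquad \Delta=\sum_i\frac{\partial^2}{\partial g_i^2}.$$
For $\mathbb Z^N$ with its standard generators, this is the usual structure.

The map $\Pi:\mathbb R^k\to\mathbb R^N$ given by $\Pi e_i=g_i$ can be regarded as an orthogonal projection. Let $\Lambda_0=\mathbb Z^k\cap\ker\Pi$ be the lattice of relations among the generators, and put
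$$\mathbb T=\ker\Pi/\Lambda_0,\qquad \mathcal X=\mathbb R^k/\Lambda_0=\mathbb R^N\times\mathbb T .$$
The flat torus $\mathbb T$ is a point when the $g_i$ form a basis. We identify $\Lambda$ with $\mathbb Z^k/\Lambda_0\subset\mathcal X$. Functions on $\Lambda$ and $\mathcal X$ are identified with periodic functions on $\mathbb Z^k$ and $\mathbb R^k$.

For a convex body $M\subset\mathbb R^N$, set
$$S=M\cap\Lambda,\qquad \Omega=M\times\mathbb T,\qquad v=\operatorname{vol}\Omega ,$$
and let $\pi$ be the uniform distribution on $S$. Write $df$ for the difference of $f$ along an edge. Let $\mathcal E_S(f)$ be the sum of $(df)^2$ over edges with both ends in $S$, and let $\mathcal E'_S(f)$ be the sum over edges with at least one end in $S$. Norms of functions on $S$ use counting measure, while variances and standard deviations (sd) use $\pi$.

We consider two continuous-time walks on $S$. In each, every one of the $2k$ moves is attempted at rate $1$.

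* The *natural walk* suppresses a move that would leave $S$. Its Dirichlet form is $Q=\mathcal E_S$.
* The *Neumann walk* of [CGY96] makes the move, and then returns at once to a random neighbor in $S$ of the outside point. Its Dirichlet form $Q(f)$ is the minimum of $\mathcal E'_S$ over the extensions of $f$.

All our results hold for both walks, since for every $f$ on $\Lambda$,
$$\mathcal E_S(f)\le Q(f|_S)\le\mathcal E'_S(f).\tag{1}$$
Let $\mathcal L$ be the operator of $Q$, and let $H_t=e^{-t\mathcal L}$. Denote its eigenvalues by $0=\lambda_0(S)\le\lambda_1(S)\le\cdots$. The eigenvalue $\lambda_S$ of [CGY96] is $\lambda_1(S)/2k$ for the Neumann walk.

Let $h_t$ be the Neumann heat semigroup of $\Omega$, with eigenvalues $\lambda_j(\Omega)$. We write
$$\lambda:=\lambda_1(\Omega)=\min\{\lambda_1(M),\lambda_1(\mathbb T)\},$$
where the second term is omitted if $\mathbb T$ is a point. We use two known facts.

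(A) The Neumann heat semigroup of a convex body times a flat torus takes a function with values in $[0,1]$ to a function with Lipschitz constant at most $(2t)^{-1/2}$ at time $t$ (see [AGS14, Section 6]).

(B) A convex body in $\mathbb R^N$ whose uniform measure has covariance $I$ lies within distance $N+1$ of its centroid [KLS95]. Testing with a linear function, we get $\lambda\le (N+1)^2/r^2$ whenever $M$ contains a ball of radius $r$.

Finally, we define a random rounding $X_y\in\mathbb Z^k$ of a point $y\in\mathbb R^k$. Write $y_i=m_i+s_i$ with $m_i\in\mathbb Z$ and $|s_i|\le\frac12$. Independently for each $i$, the $i$th coordinate of $X_y$ equals $m_i\pm1$ or $m_i$, with probabilities
$$p_i^\pm=\tfrac12(\tfrac12\pm s_i)^2,\qquad p_i^0=\tfrac34-s_i^2 .$$
This coordinate has mean $y_i$ and variance $\frac14$. Let $\xi$ be the sum of three independent uniform points of $[-\frac12,\frac12]^k$. Then $\Pr(X_y=x)$ is the density of $x+\xi$ at $y$. Hence, for $\Theta\ge0$,
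$$\int_{\mathcal X}\mathbb E\,\Theta(X_y,y)\,dy=\sum_{x\in\Lambda}\mathbb E\,\Theta(x,x+\xi).\tag{2}$$
We put $Jf(y)=\mathbb Ef(X_y)$. Functions on $S$ are extended by $0$. Throughout, $Y$ is a uniform point of $\Omega$ and $X=X_Y$ is its rounding. The letters $c$ and $C$ denote positive absolute constants.

## 3. The main estimates

In the first three theorems, the constants depend only on $\epsilon$. They do not depend on $N$, on the lattice graph, or on $M$.

**Theorem 1.** *For every $\epsilon>0$ there is a $K$ with the following property. If $M$ contains a ball of radius $KN$, then the law of $X$ is within $\epsilon$ of $\pi$ in total variation, and for all $f:S\to[0,1]$ and all $t\ge K$,*
$$\mathbb E\,\big|H_tf(X)-h_tJf(Y)\big|^2\le\epsilon^2 .$$

**Theorem 2.** *For every $\epsilon>0$ there is a $K$ such that, if $M$ contains a ball of radius $KN$, then for all $t>0$,*
$$\operatorname{sd}(H_tf)\le e^{-\lambda t}\operatorname{sd}(f)+\epsilon\qquad\text{for all } f:S\to[0,1],\tag{3}$$
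$$\frac1{|S|}\sum_{x\in S}\|H_t(x,\cdot)-\pi\|_{TV}\le\Big(\frac{3\ln|S|}{\lambda t}\Big)^{1/2}+\epsilon .\tag{4}$$

By (3), a walk whose initial law is at most $B\pi$ is within $B(e^{-\lambda t}+\epsilon)$ of uniform at time $t$. To use these bounds, recall that $\lambda_1(M)$ is at least $9/(\operatorname{diam}M)^2$ by the Payne–Weinberger inequality [PW60]. By the recently proved Kannan–Lovász–Simonovits inequality [BKL26], it is also at least $c/\|\Sigma\|$, where $\Sigma$ is the covariance matrix of $M$.

Put $\ell_j=\lambda_j^{-1/2}$.

**Theorem 3.** *For every $\epsilon>0$ there are $K$ and $C_\epsilon$ such that, if the convex body $M$ is a union of balls of radius $\rho\ge KN$, then*
$$|\ell_j(S)-\ell_j(\Omega)|\le\epsilon\,\ell_j(\Omega)+C_\epsilon\qquad(1\le j<|S|).$$
*In particular, by (B), $\lambda_1(S)/\lambda_1(\Omega)\to1$ uniformly as $\rho/N\to\infty$.*

**Theorem 4.** *Consider the standard graph $\mathbb Z^N$. For every sufficiently large integer $A$ and every $N\ge6$, there are a convex body $M$ containing a ball of radius $N/6A$ and a function $f:S\to[0,1]$ such that $\operatorname{Var}(H_tf)\ge c$ for all $t\le c\,e^{A/2}/\lambda$.*

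## 4. The basic set-up

In this section, $u$ is any convex $1$-Lipschitz function on $\mathbb R^N$ with $M=\{u\le0\}$. We regard it also as a function on $\mathcal X$ and on $\mathbb R^k$.

Fix $y\in\mathbb R^k$ with no half-integer coordinate. Consider an edge of $\mathbb Z^k$ from $x$ to $x\pm e_i$, where $x_i=m_i$. Let $q$ be the probability that $X_y$ agrees with $x$ in all coordinates other than the $i$th. Give this edge the two weights
$$\nu_y=q\,(\tfrac12\pm s_i),\qquad \kappa_y=q\,p_i^\pm .$$
All other edges have weight $0$. Then $\kappa_y\le\nu_y$, and $\kappa_y$ is at most the probability of either endpoint. Also $\int\nu_y\,dy=1$ for each edge.

Let $\mathcal E_y(f)$ be the sum of $\nu_y(df)^2$ over the edges with both ends projecting into $S$. Then
$$\int_{\mathcal X}\mathcal E_y(f)\,dy=\mathcal E_S(f).\tag{5}$$

**Claim 1.** *For every function $\varphi$ on $\mathbb Z^k$ the following hold.*

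(a) $\operatorname{Var}\varphi(X_y)\le\sum\kappa_y(d\varphi)^2$.

(b) $|\nabla J\varphi(y)|^2\le6\operatorname{Var}\varphi(X_y)$.

(c) *If $|d\varphi|\le\omega_1+\omega_2$ on every edge, then* $|\nabla J\varphi(y)|\le(\sum\nu_y\omega_1^2)^{1/2}+2(\sum\kappa_y\omega_2^2)^{1/2}$.

(d) $\sum\kappa_y(du)^2\le1$, *and* $\Pr(u(X_y)\le u(y)-s)\le e^{-s^2/2}$ *for $s\ge0$.*

**Proof.** (a) Apply the Efron–Stein inequality. Bound each one-dimensional variance by the mean square deviation from the value at $m_i$.

(b) We have $\partial_iJ\varphi=\mathbb E[\varphi(X_y)Z_i]$, where $Z_i$ is the logarithmic derivative of the law of the $i$th coordinate. The $Z_i$ are independent and centered, and $\mathbb EZ_i^2=4+4s_i^2/p_i^0\le6$. Now use Bessel's inequality.

(c) Differentiation gives $\partial_iJ\varphi=\sum\nu_y\,d\varphi$, summed over the edges in direction $i$. The weights $\nu_y$ of these edges add up to $1$, so Jensen's inequality handles $\omega_1$. For $\omega_2$, use Jensen's inequality in the other coordinates together with
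$$\big((\tfrac12+s_i)\omega^++(\tfrac12-s_i)\omega^-\big)^2\le4\big(p_i^+(\omega^+)^2+p_i^-(\omega^-)^2\big).$$

(d) Charge each edge to an endpoint $x$ at which $u$ is largest. If $\theta$ is a subgradient at $x$, then $u(x)-u(x\pm e_i)\le\mp\theta_i$. So the values $(du)^2$ charged to $x$ add up to at most $|\theta|^2\le1$, which proves the first assertion. For the second, take a subgradient $\theta$ at $y$. Then $u(X_y)\ge u(y)+\langle\theta,X_y-y\rangle$, and Hoeffding's inequality applies. ∎

Now fix $0<\alpha\le1/25$, and put $a=\alpha^{-3/2}$. Call $y$ *deep* if $\mathbb Eu(X_y)\le-2a$. Define the cutoff
$$\chi=\min\{1,(-u)_+/a\},$$
which vanishes on $\Lambda\setminus S$. Claim 1(a), Claim 1(d) and Chebyshev's inequality give
$$\sum\kappa_y(d\chi)^2\le a^{-2},\qquad \Pr(\chi(X_y)<1)\le a^{-2}\quad\text{for deep }y.\tag{6}$$

For $f:S\to\mathbb R$, let $F(y)$ be the average over $[\alpha,1-\alpha]$ of the quantile function of $f(X_y)$. We call $F$ the *trimmed mean* of $f$. The map $f\mapsto F$ is odd, and it is continuous in the supremum norm. The next claim is the key step.

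**Claim 2.** *The function $F$ is Lipschitz. For almost every deep $y$,*
$$|\nabla F(y)|\le(1+9\alpha)\,\mathcal E_y(f)^{1/2},\tag{7}$$
$$\Pr\big(|f(X_y)-F(y)|>2\alpha^{-1/2}\mathcal E_y(f)^{1/2}\big)\le2\alpha .\tag{8}$$

**Proof.** Let $c_0<\dots<c_n$ be the values of $f$ on $\Lambda$, and put $P_j(y)=\Pr(f(X_y)\ge c_j)$. Then
$$F=c_0+\sum_{j\ge1}(c_j-c_{j-1})\,\gamma(P_j),\qquad \gamma(p)=\min\Big\{1,\frac{(p-\alpha)_+}{1-2\alpha}\Big\}.$$
So $F$ is Lipschitz.

Fix $y$. Let $j_0$ be the last index with $P_j\ge1-\alpha$, and let $j_1$ be the last index with $P_j>\alpha$. Truncate $f$ to the interval $[c_{j_0},c_{j_1}]$ and subtract the midpoint of this interval. Call the result $\bar f$, and put $B=(c_{j_1}-c_{j_0})/2$. Thus $|\bar f|\le B$ and $|d\bar f|\le|df|$. For almost every $y$, with $\bar f$ held fixed in the differentiation,
$$\nabla F(y)=(1-2\alpha)^{-1}\nabla J\bar f(y).\tag{9}$$

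On any edge, $|d(\chi\bar f)|\le\chi_{\min}|d\bar f|+B|d\chi|$, where $\chi_{\min}$ is the smaller endpoint value of $\chi$. The first term vanishes unless both ends lie over $S$. Hence Claim 1(a) and (6) give
$$\operatorname{sd}\big((\chi\bar f)(X_y)\big)\le\mathcal E_y(f)^{1/2}+B/a,\qquad \operatorname{sd}\big(((1-\chi)\bar f)(X_y)\big)\le B/a .$$
On the other hand, $\bar f(X_y)$ takes each of the values $\pm B$ with probability at least $\alpha$. Its standard deviation is therefore at least $\sqrt{2\alpha}\,B$. It follows that $(\sqrt{2\alpha}-2/a)B\le\mathcal E_y(f)^{1/2}$, and so
$$B\le\alpha^{-1/2}\mathcal E_y(f)^{1/2}.\tag{10}$$

Apply Claim 1(c) to $\chi\bar f$, and Claim 1(b) to $(1-\chi)\bar f$. This gives
$$|\nabla J\bar f(y)|\le\mathcal E_y(f)^{1/2}+(2+\sqrt6)B/a\le(1+5\alpha)\,\mathcal E_y(f)^{1/2}.$$
Together with (9), this proves (7).

Finally, $F(y)$ lies in $[c_{j_0},c_{j_1}]$, and $f(X_y)$ lies outside this interval with probability at most $2\alpha$. So (8) follows from (10). ∎

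For the opposite direction, put $w=\exp(-\frac12(u-2)_+^2)$.

**Claim 3.** *Let $\Phi\in H^1_{\rm loc}(\mathcal X)$, and define $f(x)=\mathbb E\,\Phi(x+\xi)$ for $x\in\Lambda$. Then both*
$$\mathcal E'_S(f)\qquad\text{and}\qquad\int_{\mathcal X}\mathbb E\big[\mathbf 1_S(X_y)\,(f(X_y)-\Phi(y))^2\big]dy$$
*are at most $\int w|\nabla\Phi|^2$.*

**Proof.** We have $f(x+g_i)-f(x)=\int_0^1\mathbb E\,\partial_i\Phi(x+\xi+se_i)\,ds$. If this edge meets $S$, then $u(x)\le1$. By Jensen's inequality and (2),
$$\mathcal E'_S(f)\le\sum_i\int_0^1\!\!\int_{\mathcal X}(\partial_i\Phi(y))^2\,\Pr\big(u(X_{y-se_i})\le1\big)\,dy\,ds .$$
The probability is at most $w(y)$, by Claim 1(d).

By (2), the second quantity equals $\sum_{x\in S}\operatorname{Var}\Phi(x+\xi)$. The Poincaré inequality for a product of unit intervals gives $\operatorname{Var}\Phi(x+\xi)\le\mathbb E|\nabla\Phi(x+\xi)|^2$. Now use (2) again, and the bound $\Pr(X_y\in S)\le w(y)$. ∎

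## 5. Comparing the heat kernels

In this section we prove Theorem 1. Let $\alpha$ be small, and suppose that $M$ contains a ball of radius $r\ge\alpha^{-4}N$. Let $\|\cdot\|_M$ be the gauge of $M$ about the center of this ball, and take $u=r(\|\cdot\|_M-1)$.

**Claim 4.** *There is a convex body $M'\subset M$ such that every point of $\Omega'=M'\times\mathbb T$ is deep and $\operatorname{vol}(\Omega\setminus\Omega')\le\alpha^2v$. Moreover,*
$$\int_{\mathcal X\setminus\Omega}w\le C\alpha^2v,\qquad \Pr(X\notin S)+\sum_{x\in S}\Big|\Pr(X=x)-\frac1v\Big|\le C\alpha^2 .\tag{11}$$

**Proof.** Let $G$ be a standard Gaussian vector, and put $\bar u(y)=\mathbb Eu(y+2G)$. This function is convex, and $\bar u\ge u$.

The coordinates of $X_y-y$ are independent, centered, and bounded by $\frac32$. Replacing them by independent signs $\pm\frac32$ can only increase the expectation of a convex function. Such a sign is a conditional expectation of $\frac32\sqrt{\pi/2}\,G_i$, and $\frac32\sqrt{\pi/2}<2$. Hence $\mathbb Eu(X_y)\le\bar u(y)$, and we take $M'=\{\bar u\le-2a\}$.

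On $\mathbb R^N$ we have $\bar u=e^{2\Delta}u$, and each $e^{s\Delta}u$ is $1$-Lipschitz. The divergence theorem gives
$$\int_M(\bar u-u)=\int_0^2\!\!\int_M\Delta e^{s\Delta}u\;ds\le2\operatorname{area}(\partial M)\le\frac{2N}r\operatorname{vol}M .$$
A point of $M\setminus M'$ satisfies either $\bar u-u>a$ or $u>-3a$. These two sets occupy fractions at most $2N/ar$ and $3aN/r$ of $M$. Their sum is at most $\alpha^2$.

Since $\operatorname{vol}\{u\le s\}=(1+s/r)^Nv$, integration in $s$ gives $\int_{\mathcal X\setminus\Omega}w\le CvN/r$. Therefore
$$|S|=\int_{\mathcal X}\Pr(X_y\in S)\,dy\le\int_{\mathcal X}w\le(1+C\alpha^2)v .$$
Also $\Pr(X=x)\le1/v$ for every $x$, by (2), and $\Pr(X\in S)\ge1-\alpha^2-a^{-2}$, by (6). These three facts imply the second bound in (11). ∎

For $f$ on $S$ and $\Phi$ on $\Omega$, define
$$D(f,\Phi)=\big(\mathbb E|f(X)-\Phi(Y)|^2\big)^{1/2}.$$

**Claim 5.** *Let $s\ge\alpha^{-2}$.*

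(a) *If $f:S\to[0,1]$ satisfies $sQ(f)\le2v$, then there is a $\Phi:\Omega\to[0,1]$ with*
$$s\int_\Omega|\nabla\Phi|^2\le sQ(f)+C\alpha v,\qquad D(f,\Phi)^2\le C\alpha .$$

(b) *If $\Phi:\Omega\to[0,1]$ satisfies $s\int_\Omega|\nabla\Phi|^2\le2v$, then there is an $f:S\to[0,1]$ with*
$$sQ(f)\le s\int_\Omega|\nabla\Phi|^2+C\alpha v,\qquad D(f,\Phi)^2\le C\alpha .$$

**Proof.** Both parts use the following smoothing operation. Let $W$ be $\Omega$ or $\Omega'$, and let $\Psi:W\to[0,1]$. Run the Neumann heat flow of $W$ for time $\alpha s$. Then extend the result to $\mathcal X$ by composing with the nearest-point projection onto $W$. By (A) and the spectral theorem, the resulting function $\tilde\Psi:\mathcal X\to[0,1]$ satisfies
$$|\nabla\tilde\Psi|^2\le\frac1{\alpha s},\qquad \int_W|\nabla\tilde\Psi|^2\le\int_W|\nabla\Psi|^2,\qquad \int_W(\tilde\Psi-\Psi)^2\le\alpha s\int_W|\nabla\Psi|^2 .\tag{12}$$

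(a) Let $F$ be the trimmed mean of $f$. By (1), (5), (7) and (8),
$$s\int_{\Omega'}|\nabla F|^2\le sQ(f)+C\alpha v,\qquad \int_{\Omega'}\mathbb E(f(X_y)-F(y))^2dy\le\frac4\alpha Q(f)+2\alpha v\le10\alpha v .$$
Take $\Phi=\tilde F$, with $W=\Omega'$. The set $\Omega\setminus\Omega'$ contributes at most $\alpha^{-1}\cdot\alpha^2v$ to $s\int|\nabla\Phi|^2$, and at most $\alpha^2$ to $D^2$. The assertion now follows from (12).

(b) Take $W=\Omega$, apply Claim 3 to $\tilde\Phi$, and restrict the resulting $f$ to $S$. By (11) and (12),
$$s\int w|\nabla\tilde\Phi|^2\le s\int_\Omega|\nabla\Phi|^2+C\alpha v .$$
Together with (1), this gives the energy bound. The second part of Claim 3 and (11) give $D(f,\tilde\Phi)^2\le C/s+\Pr(X\notin S)\le C\alpha$. Finally, (12) allows us to replace $\tilde\Phi$ by $\Phi$. ∎

**Proof of Theorem 1.** The first assertion follows from (11). For the second, let $s\ge\alpha^{-2}$, and consider the resolvents $R=(I+s\mathcal L)^{-1}$ on $S$ and $\mathcal R=(I-s\Delta)^{-1}$ on $\Omega$. Both are contractions in $L^2$, and both preserve the range $[0,1]$.

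Fix $f_0:S\to[0,1]$. The functions $f^*=Rf_0$ and $\Phi^*=\mathcal RJf_0$ are the minimizers of
$$I_S(f)=\frac1v\Big(sQ(f)+\sum_S(f^2-2ff_0)\Big),\qquad I_\Omega(\Phi)=\frac1v\int_\Omega\big(s|\nabla\Phi|^2+\Phi^2-2\Phi\,Jf_0\big).$$
Comparison with the zero function gives $sQ(f^*)\le|S|\le2v$ and $s\int_\Omega|\nabla\Phi^*|^2\le v$.

The terms of $I_\Omega$ not involving $s$ equal $\mathbb E[\Phi(Y)^2-2\Phi(Y)f_0(X)]$. By (11), for $f$ with values in $[0,1]$, the corresponding terms of $I_S$ equal $\mathbb E[f(X)^2-2f(X)f_0(X)]+O(\alpha^2)$. For such $f$, and for $\Phi$ with values in $[0,1]$, the two expressions differ by $O(D(f,\Phi)+\alpha^2)$.

Apply Claim 5(a) to $f^*$, obtaining $\Phi$, and apply Claim 5(b) to $\Phi^*$, obtaining $f$. Then
$$I_\Omega(\Phi)\le I_S(f^*)+C\sqrt\alpha\le I_S(f)+C\sqrt\alpha\le I_\Omega(\Phi^*)+2C\sqrt\alpha .$$
But $I_\Omega(\Phi)-I_\Omega(\Phi^*)\ge v^{-1}\int_\Omega(\Phi-\Phi^*)^2$. We conclude that
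$$D(Rf_0,\mathcal RJf_0)\le C\alpha^{1/4}\qquad\text{for all }f_0:S\to[0,1].\tag{13}$$

By Jensen's inequality, $\mathbb E|Jf(Y)-\Phi(Y)|^2\le D(f,\Phi)^2$ for all $f$ and $\Phi$. Applying (13) successively to $f,Rf,R^2f,\dots$ therefore gives
$$D(R^nf,\mathcal R^nJf)\le Cn\alpha^{1/4}.$$
Take $s=t/n$. Since $|e^{-x}-(1+x/n)^{-n}|\le C/n$ for $x\ge0$, the spectral theorem and the bound $\Pr(X=x)\le1/v$ give
$$D(H_tf,h_tJf)\le Cn\alpha^{1/4}+C/n\qquad\text{for }t\ge n\alpha^{-2}.$$
Choose $n$ large and then $\alpha$ small, and put $K=\max\{\alpha^{-4},n\alpha^{-2}\}$. ∎

The value of $K$ obtained in this way is polynomial in $1/\epsilon$.

## 6. Mixing times

We now prove Theorem 2. For the diffusion,
$$\operatorname{sd}\big(h_tJf(Y)\big)\le e^{-\lambda t}\operatorname{sd}\big(Jf(Y)\big)\le e^{-\lambda t}\operatorname{sd}\big(f(X)\big).$$
Theorem 1, applied with a smaller error, thus gives (3) for $t\ge K_0(\epsilon)$. For $t<K_0$, fact (B) gives $\lambda t\le4K_0/K^2$. If $K$ is large enough, (3) then follows from $\operatorname{sd}(H_tf)\le\operatorname{sd}(f)$.

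For (4), write $\bar Q=Q/|S|$. We have $\operatorname{Var}f-\operatorname{Var}H_tf\le2t\bar Q(f)$. Combining this with (3) at $t=1/\lambda$, we obtain
$$\operatorname{Var}f\le\frac3\lambda\bar Q(f)+3\epsilon^2\qquad\text{for }f:S\to[0,1].\tag{14}$$
This is a weak Poincaré inequality in the sense of [RW01]. To pass from it to individual starting points, we use an entropy argument of the kind found in [BDKY15].

For $s>0$, consider the unit vectors $\psi_x=(H_s(x,z)^{1/2})_{z\in S}$. Put $\delta(x,x')=|\psi_x-\psi_{x'}|$, so that $\delta^2\le2$. If $G$ is a standard Gaussian vector in $\mathbb R^S$, then
$$\mathbb E\big|e^{i\langle G,\psi_x\rangle}-e^{i\langle G,\psi_{x'}\rangle}\big|^2=2(1-e^{-\delta^2/2})\in[\tfrac12\delta^2,\delta^2].$$
Apply (14) to the real and imaginary parts of $x\mapsto e^{i\langle G,\psi_x\rangle}$, rescaled to $[0,1]$, and average over $G$. For independent uniform points $x,x'$ of $S$, this gives
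$$\frac14\,\mathbb E\,\delta(x,x')^2\le\frac3{\lambda|S|}\sum_zQ\big(H_s(\cdot,z)^{1/2}\big)+24\epsilon^2 .$$

The entropy of $p=H_s(\cdot,z)$ lies in $[0,\ln|S|]$. Its derivative in $s$ is $Q(p,\ln p)\ge4Q(\sqrt p)$. So for some $s\in(0,t]$, the average of $Q(H_s(\cdot,z)^{1/2})$ over $z$ is at most $\ln|S|/4t$. For this $s$,
$$\mathbb E\,\delta(x,x')^2\le\frac{3\ln|S|}{\lambda t}+96\epsilon^2 .$$

The total variation distance between $H_s(x,\cdot)$ and $H_s(x',\cdot)$ is at most $\delta(x,x')$. The average of $H_s(x',\cdot)$ over $x'$ is $\pi$, and the distance to $\pi$ does not increase with time. This proves (4) with $10\epsilon$ in place of $\epsilon$, which suffices. ∎

## 7. Neumann eigenvalues

In this section we prove Theorem 3. Write $M$ as the $\rho$-neighborhood of a compact convex set $M_0$, and take
$$u(y)=\min_z\Big\{\operatorname{dist}(z,M_0)+\frac{|y-z|^2}\rho\Big\}-\frac{3\rho}4 .$$
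This function is convex and $1$-Lipschitz, and its gradient is $(2/\rho)$-Lipschitz. Where $u\ge-\rho/2$, it equals $\operatorname{dist}(\cdot,M_0)-\rho$. In that region, $|\nabla u|=1$ and $\nabla u$ is constant along normal lines.

Put $\eta=2N/\rho$. We fix $\alpha$ first, and then take $K$ so large that $\eta$ and $1/\rho$ are as small as we wish in terms of $\alpha$. Since $\sum|g_i|^2=N$, we have
$$\Delta u\le\eta,\qquad \sum_i\big(u(x+g_i)+u(x-g_i)-2u(x)\big)\le\eta,\tag{15}$$
$$\mathbb Eu(X_y)\le u(y)+\eta,\qquad \mathbb Eu(x+\xi)\le u(x)+\eta .\tag{16}$$
In particular, all points of $\Omega'=\{u\le-3a\}$ are deep.

By convexity and (15), each of the two vectors $(u(x\pm g_i)-u(x))_i$ is within distance $\eta$ of $\pm(\langle\nabla u(x),g_i\rangle)_i$, a vector of length $|\nabla u(x)|$. So for $\eta\le\frac12$,
$$\sum_{x'\sim x}(u(x')-u(x))^2\le5,\qquad\text{and}\qquad \sum_{x'\sim x}(u(x)-u(x'))_+^2\ge\tfrac14\quad\text{if }u(x)\ge-\rho/2.\tag{17}$$

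We first show that a function of small energy has little mass near the boundary. The proof uses a Lyapunov function, as in [BBCG08].

**Claim 6.** *Let $1\le b\le\rho/2$. For $f$ on $S$ and $\Phi\in H^1(\Omega)$,*
$$\sum_{x\in S,\ u(x)\ge-b}f(x)^2\le16b\big(\eta\|f\|^2+4\|f\|\,\mathcal E_S(f)^{1/2}\big),$$
$$\int_{\Omega\cap\{u\ge-b\}}\Phi^2\le2b\big(\eta\|\Phi\|^2+2\|\Phi\|\,\|\nabla\Phi\|\big).$$

**Proof.** Let $\Psi$ be a concave nondecreasing function with $\Psi'(s)=\min\{1,(-s)_+/2b\}$, and put $\psi=\Psi(u)$. For $x\in S$, let $\Delta_S\psi(x)$ be the sum of $\psi(x')-\psi(x)$ over the neighbors $x'$ of $x$ in $S$. Including the neighbors outside $S$ can only increase this sum.

By concavity, $\psi(x')-\psi(x)\le\Psi'(u(x))(u(x')-u(x))$. If $u(x)\ge-b$ and $u(x')<u(x)$, we may subtract a further $(u(x)-u(x'))^2/4b$ on the right. Thus (15) and (17) give
$$-\Delta_S\psi\ge\frac1{16b}\mathbf 1_{\{u\ge-b\}}-\eta .$$
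Multiply by $f^2$ and sum by parts. By the Cauchy–Schwarz inequality and (17), the left side becomes
$$\sum d(f^2)\,d\psi\le\sqrt{10}\,\|f\|\,\mathcal E_S(f)^{1/2},$$
where the sum is over the edges in $S$. This proves the first inequality.

For the second, note that $\nabla\psi$ vanishes on $\partial\Omega$, and that $-\Delta\psi\ge(2b)^{-1}\mathbf 1_{\{u\ge-b\}}-\eta$ in $\Omega$. Multiply by $\Phi^2$ and integrate by parts. ∎

**The upper bound for $\ell_j(S)$.** Let $F$ be the trimmed mean of $f$. Let $m$ be the sum of $f^2$ over the points of $S$ with $u>-5a$. By Claim 6,
$$m\le\alpha^2\|f\|^2+C_\alpha\mathcal E_S(f).$$
Put $f_1=\chi f$. The product rule used in Claim 2, together with (17), shows that the sum of $(df_1)^2$ over all edges of $\Lambda$ is at most $(\mathcal E_S(f)^{1/2}+\sqrt{5m}/a)^2$. By Claim 1(a), the same quantity bounds $\int\sigma(y)^2dy$, where $\sigma(y)=\operatorname{sd}f_1(X_y)$.

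For almost every $y\in\Omega'$, the following three events occur together with positive probability, by (6), (8) and Chebyshev's inequality:
$$f_1(X_y)=f(X_y),\qquad |f(X_y)-F(y)|\le2\alpha^{-1/2}\mathcal E_y(f)^{1/2},\qquad |f_1(X_y)-Jf_1(y)|\le2\sigma(y).$$
Consequently,
$$\big(\mathbb Ef_1(X_y)^2\big)^{1/2}\le|F(y)|+2\alpha^{-1/2}\mathcal E_y(f)^{1/2}+3\sigma(y).$$

Take the $L^2(\Omega')$ norm of both sides. If $u(x)\le-5a$, then $\Pr(x+\xi\in\Omega')\ge1-a^{-2}$, by (16) and the bound $\operatorname{Var}u(x+\xi)\le1$. So by (2), the square of the left norm is at least $(1-a^{-2})(\|f\|^2-m)$. For small $\alpha$ we obtain
$$\|f\|\le(1+C\alpha)\|F\|_{L^2(\Omega')}+C_\alpha\mathcal E_S(f)^{1/2}.\tag{18}$$

The map $T(z)=z+3a\nabla u(z)$ is a bi-Lipschitz bijection from $\Omega'$ onto $\Omega$. It does not decrease distances, and its Jacobian lies in $[1,e^{3a\eta}]$. By (5) and (7), the function $F^\sharp=F\circ T^{-1}$ on $\Omega$ satisfies
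$$\|F^\sharp\|\ge\|F\|_{L^2(\Omega')},\qquad \|\nabla F^\sharp\|\le(1+C\alpha)\,Q(f)^{1/2}.$$

Let $f$ range over the unit sphere in the span of the first $j+1$ eigenfunctions of $Q$. The map $f\mapsto F^\sharp$ is odd and continuous. By the Borsuk–Ulam theorem, some such $f$ has $F^\sharp$ orthogonal to the first $j$ eigenfunctions of $\Omega$. For this $f$ we have $\|F^\sharp\|\le\ell_j(\Omega)\|\nabla F^\sharp\|$ and $Q(f)\le\lambda_j(S)$. Then (18) gives
$$\ell_j(S)\le(1+C\alpha)\,\ell_j(\Omega)+C_\alpha .$$

**The lower bound for $\ell_j(S)$.** For $s<0$, put $\beta(s)=5+\ln_+(1/|s|)$. Now define
$$T(z)=z+\beta(u(z))\nabla u(z).$$
This is a locally bi-Lipschitz bijection from the interior of $\Omega$ onto $\mathcal X$. Indeed, it maps $\{u\le-1\}$ onto $\{u\le4\}$, and it stretches the remaining normal segments onto rays. Since $T-\mathrm{id}$ is the gradient of a convex function, $T$ does not decrease distances. Its Jacobian lies between $1$ and $(1+\beta')e^{\eta\beta}$.

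We claim that $w(Tz)\det DT(z)\le e^{5\eta}$. This is clear where $u(z)<-1$. If $u(z)=-e^{-\tau}$ with $\tau>0$, then $u(Tz)\ge4+\tau$. Hence $w(Tz)\le e^{-2-2\tau}$, while the Jacobian is at most $2e^{\tau+\eta(5+\tau)}$. This proves the claim.

For $\Phi\in H^1(\Omega)$, the function $\tilde\Phi=\Phi\circ T^{-1}$ therefore satisfies
$$\int w|\nabla\tilde\Phi|^2\le e^{5\eta}\|\nabla\Phi\|^2 .$$
Let $f$ be the restriction to $S$ of the function that Claim 3 associates with $\tilde\Phi$. Then $Q(f)\le e^{5\eta}\|\nabla\Phi\|^2$. By the second part of Claim 3 and (2),
$$\Big(\int\Pr(X_y\in S)\,\tilde\Phi(y)^2dy\Big)^{1/2}\le\|f\|+C\|\nabla\Phi\| .$$

If $u(z)\le-3a-5$, then $Tz$ is deep. So the integral on the left is at least $(1-a^{-2})\int_{u\le-3a-5}\Phi^2$. Claim 6 now gives
$$\|\Phi\|\le(1+C\alpha)\|f\|+C_\alpha\|\nabla\Phi\| .$$

The map $\Phi\mapsto f$ is linear. Choose $\Phi\ne0$ in the span of the first $j+1$ eigenfunctions of $\Omega$ so that $f$ is orthogonal to the first $j$ eigenfunctions of $Q$. We obtain
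$$\ell_j(\Omega)\le(1+C\alpha)\,\ell_j(S)+C_\alpha .$$
Taking $\alpha$ small in terms of $\epsilon$ completes the proof of Theorem 3. ∎

## 8. Contingency tables and other fibers

Let $M=\{x\ge0:Ax=b\}$ be a polytope containing an integer point, where $A$ is an integer matrix. Let $g_1,\dots,g_k$ be any set of moves generating the integer kernel of $A$, and let $N$ be the rank of this kernel. On the unit ball of Section 2, the $j$th coordinate has maximum $(\sum_ig_i(j)^2)^{1/2}$. So Theorems 1 and 2 apply as soon as $Ax=b$ has a real solution with
$$x_j\ge KN\Big(\sum_ig_i(j)^2\Big)^{1/2}\qquad\text{for all }j.\tag{19}$$
The moves need not connect $S$, so no Markov basis is required. This criterion covers the tables, restricted tables, symmetric tables, compositions and knapsacks considered in [CGY96], whenever the chosen moves generate the lattice and (19) holds.

The torus is easy to control. Suppose that $\Lambda_0$ is generated by vectors of length at most $L$. A nonzero vector of the dual lattice has a nonzero integer inner product with one of them, and so has length at least $1/L$. Hence $\lambda_1(\mathbb T)\ge4\pi^2/L^2$.

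For example, consider $m\times n$ tables with row sums $r_i$ and column sums $c_j$. Here $N=(m-1)(n-1)$. There is a real table all of whose entries are at least $s_0=\min_{i,j}\{r_i/n,\,c_j/m\}$.

* The moves on adjacent rows and adjacent columns form a lattice basis, although they need not connect the tables. Each cell belongs to at most four of them. So (19) holds when $s_0\ge2KN$.
* If all $k=\binom m2\binom n2$ basic moves are used, then (19) holds when $s_0\ge KN^{3/2}$.

In the second case, the three-term relations reduce every move to moves that use the first row and the first column, and these form a basis. So we may take $L^2=3$, and by (B) the torus does not affect $\lambda$. Also, $\sum\partial^2/\partial g_i^2$ is $mn$ times the ordinary Euclidean Laplacian.

Let $\mu$ and $D$ be the first nonzero Neumann eigenvalue and the diameter of the transportation polytope in the ordinary metric. The time scale in (3), measured in attempted moves, is then exactly
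$$\frac{2k}\lambda=\frac N{2\mu}\le\frac{ND^2}{2\pi^2}.$$
The time scale in [CGY96] is of order $N^2D^2$. Two-way tables can now be sampled for all margins by other means [O26]. The point of this example is the exact rate for the simple walk, in the sense of (3).

## 9. Limitations

**Proof of Theorem 4.** Put $n=N-3$ and $m=n^2$. For $x\in\mathbb R^3$, let $V(x)=\max_ix_i-\min_ix_i$. Define
$$M=\{(x,z)\in\mathbb R^3\times\mathbb R^n:\ |x_1+x_2+x_3|\le3m,\ \ AV(x)+\|z\|_\infty\le n\}.$$
This body contains a ball of radius $n/3A\ge N/6A$. Its diameter is at most $Cm$, so $\lambda\ge c/m^2$ by [PW60].

The number of points of $S$ above an integer point $x$ is at most $(2n+1)^ne^{-AV(x)/2}$. There is equality at the $2m+1$ diagonal points $x=(j,j,j)$ with $|j|\le m$. For $q\ge1$, at most $6q(2m+1)$ admissible points $x$ have $V(x)=q$. So all but a fraction $Ce^{-A/2}$ of $S$ lies above the diagonal.

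Let $f$ be the median of $x_1,x_2,x_3$, divided by $m$ and truncated to $[0,1]$. For large $A$, its variance on $S$ is bounded below by an absolute constant. The median does not change along an edge with an endpoint above the diagonal. At any other point, at most six edges change $f$, each by at most $1/m$. By (1),
$$\bar Q(f)\le Ce^{-A/2}/m^2\le Ce^{-A/2}\lambda .$$
The theorem now follows from $\operatorname{Var}H_tf\ge\operatorname{Var}f-2t\bar Q(f)$. ∎

The additive error in Theorem 2 cannot be removed, and the hypothesis of Theorem 3 cannot be replaced by a large inradius. To see this, let $N\ge3$, and consider the truncated cone
$$\Big\{x\in\mathbb R^N:\ 3\big(\max_ix_i-\min_ix_i\big)\le\sum_ix_i\le m\Big\}.$$
Its inradius tends to infinity with $m$. But the origin is at graph distance at least $3$ from every other point of $S$, so $\lambda_1(S)=0$ for both walks.

For the same reason, the general estimate (19) of [CGY96] needs more than the hypotheses listed there. The $\frac13$-neighborhood of the segment from $(0,0,0)$ to $(1,1,1)$ satisfies those hypotheses in $\mathbb Z^3$, and it has $\lambda_S=0$. We have not used that estimate.

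Two questions remain open. We do not know whether the radius in Theorem 3 can be reduced below order $N$. We also do not know whether, under the hypothesis of Theorem 2, the center of the large ball is always a good starting point.
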